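# Möbius systems and facets of the linear ordering polytope

Claude

*Autonomous unpublished manuscript*

Grötschel, Jünger and Reinelt gave sufficient conditions for a Möbius ladder inequality to define a facet of the linear ordering polytope $P^n_{LO}$. We give a necessary and sufficient condition, and the exact dimension of the face, for *Möbius systems*. These are families of dicycles that use each arc at most twice, overlap in the pattern of a factor-critical graph, and satisfy the analogue of the ladder axiom. They include all *proper* ladders, in which nonconsecutive dicycles may share nodes but not arcs, and for these the condition can be tested in polynomial time. The earlier theorem covers $2^{O(n\log n)}$ ladders, each with at most $n$ dicycles. We obtain $2^{n^{2-o(1)}}$ facets from proper ladders with $n^{2-o(1)}$ dicycles, and show that facet-defining proper ladders have $o(n^2)$ dicycles. For unrestricted Möbius ladders, recognizing facets is NP-complete.

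*Key words:* Linear Ordering Polytope, Möbius Ladder, Factor-Critical Graph, Facet Recognition.

## 1. Introduction and notation

This paper takes up the work of Grötschel, Jünger and Reinelt (1985b), cited below as GJR, on Möbius ladder inequalities. Our aim is to replace their sufficient facet conditions by an exact criterion for a much larger class of digraphs.

Let $D_n=(V,A_n)$ be the complete digraph on $n$ nodes. The incidence vector of a linear ordering $\langle v_1,\dots,v_n\rangle$ has $x_{uv}=1$ if $u$ comes before $v$. Otherwise $x_{uv}=0$, and the arc $(u,v)$ is *backward*. The convex hull of these vectors is $P^n_{LO}$. It satisfies $x_{uv}+x_{vu}=1$ and has dimension $\binom n2$. We identify dipaths and dicycles with their arc sets, write $x(B)=\sum_{f\in B}x_f$, and write $B+f$ and $B-f$ for adding and removing an arc.

Let $k\ge3$ be odd, and let $C_1,\dots,C_k$ be different dicycles such that $C_i$ and $C_{i+1}$ share a dipath $P_i$, with indices modulo $k$. Their union $M$ is a *Möbius ladder* if the following hold.

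**(1.1)** For every $j$ and every choice of arcs $e_i\in P_i$, the only dicycle of $M\setminus\{e_{j+1},e_{j+3},\dots,e_{j+k-2}\}$ is $C_j$.

**(1.2)** A smallest feedback arc set of $M$ has $(k+1)/2$ arcs.

The ladder is *simple* if no node has both indegree and outdegree one. We call it *proper* if $C_i\cap C_{i+1}=P_i$ for all $i$ and nonconsecutive dicycles have no common arc. The associated inequality is
$$x(M)\le |M|-\frac{k+1}{2}. \tag{1.3}$$
It was introduced for the acyclic subgraph polytope by Grötschel, Jünger and Reinelt (1985a). Theorem (3.13) of GJR states that, for a simple ladder, it defines a facet of $P^n_{LO}$ under three assumptions.

**(1.4)** Every $C_i$ has three or four arcs.

**(1.5)** Consecutive dicycles share exactly one arc.

**(1.6)** For every node $v$, the indices of the dicycles through $v$ form a cyclic interval $I_v$.

GJR conjectured that every simple ladder gives a facet. Nalivaiko (1997) reported that (1.6) cannot be dropped in general. Girlich, Kovalev and Nalivaiko (1998) gave sufficient facet conditions and obtained further facets by identifying nodes. The closest later work is that of Fiorini (2006), who treated such inequalities as $\{0,\frac12\}$-cuts. He derived necessary conditions for cuts shaped like a surface, constructed facets from factor-critical graphs, and proved that a surface carries facet-defining cuts exactly when it is nonorientable. The idea of studying these inequalities through matchings is his.

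In Section 2 we define Möbius systems and compute the dimension of the face (1.3) for each of them. Section 3 derives the facet criterion, which for proper ladders gives the exact replacement of (1.4)–(1.6). We then use the criterion to construct facet-defining ladders of nearly quadratic length, and to prove NP-completeness for ladders that need not be proper.

## 2. Valid inequalities, dimension

Consider $k\ge3$ different dicycles of $D_n$, called *members*, with union $M$. Assume:

**(2.1)** No arc lies in more than two members.

An arc in two members is a *rung*, and an arc in one member is a *rim arc*. Let $G$ be the multigraph whose vertices are the members and whose edges are the rungs, each joining the two members that contain it. A *$C$-matching* is a perfect matching of $G-C$. We call the family, or $M$, a *Möbius system* if in addition:

**(2.2)** $G$ is factor-critical, that is, a $C$-matching exists for every member $C$.

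**(2.3)** For every member $C$ and every $C$-matching $N$, the only dicycle of $M\setminus N$ is $C$.

By (2.2), $k$ is odd, $G$ is connected, and every member has at least two rungs. There is no separate restriction on the lengths of the members or on the nodes they share.

In a Möbius ladder, (1.1) gives $P_{j+1}\cap C_j=\emptyset$, so no arc lies in three consecutive dicycles. Hence a proper ladder is a Möbius system whose graph $G$ is an odd cycle, possibly with parallel edges.

Every dicycle has a backward arc in every ordering. Therefore:

**(2.4)** If $l$ is odd and $l$ dicycles use no arc more than twice, then their union has at least $(l+1)/2$ backward arcs in every ordering.

So (1.3) is valid for every Möbius system. For the rest of this section we fix one. An ordering is *tight* if it satisfies (1.3) with equality. A *cover* is a set of $(k+1)/2$ arcs of $M$ that meets every member. Two nodes are *adjacent* if an arc of $M$ joins them.

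**(2.5) Lemma.**

(a) *The covers are the sets $N+f$, where $N$ is a $C$-matching for some member $C$ and $f\in C$.*

(b) *For every cover $F$, the set $M\setminus F$ is acyclic, and in each of its linear extensions the backward arcs of $M$ are exactly those of $F$. These linear extensions are the tight orderings.*

(c) *An arc of $M$ with both ends on a member $C$ belongs to $C$. Moreover, $M$ has no antiparallel arcs.*

**Proof.** (a) Each set $N+f$ is a cover. Conversely, a cover has $k$ or $k+1$ incidences with the members. In the first case it contains exactly one rim arc $f$ and meets each member once. In the second case it consists of rungs and meets exactly one member twice, and we let $f$ be one of those two rungs. In both cases, removing $f$ leaves a $C$-matching for a member $C$ containing $f$.

(b) Acyclicity follows from (a) and (2.3). In a linear extension, the backward arcs of $M$ lie in $F$, and by (2.4) they exhaust $F$. Conversely, the backward arcs of $M$ in a tight ordering form a cover.

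(c) Suppose $(u,v)\in M\setminus C$ has both ends on $C$, and let $N$ be a $C$-matching. By (2.3), $(u,v)\in N$. Choose $f$ on the $v$–$u$ dipath of $C$. Then $M\setminus(N+f)$ contains a $u$–$v$ dipath, so $(u,v)$ is not backward in its linear extensions. This contradicts (b).

It follows that a member containing one of two antiparallel arcs is the 2-dicycle they form. Such a member would be isolated in $G$. □

By the proof of (a), a cover meets all members but one exactly once, and in a rung. We call the remaining member *exceptional*.

Let $N$ be a $C$-matching, let $e$ be a rung joining $C$ to $C'$, and let $f$ be the edge of $N$ at $C'$. The passage from $N$ to $N+e-f$ is a *flip*. The next lemma is known for simple graphs; see Aichholzer et al. (2025, Remark 4). We include the argument because $G$ may have parallel edges.

**(2.6) Lemma.** *Any two maximum matchings of $G$ are connected by a sequence of flips.*

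**Proof.** If their symmetric difference is a path, flip along it. It therefore suffices to pass from $N$ to $N\triangle Z$, where $Z$ is an $N$-alternating cycle.

Comparing $N$ with a maximum matching that misses a vertex of $Z$ gives an alternating path from the vertex missed by $N$ to $Z$. Let $R$ be its part up to the first vertex $z$ on $Z$. The last edge of $R$ is not in $N$. Let $f$ be the edge of $Z\setminus N$ at $z$. The maximum matching $N\triangle(R\cup(Z-f))$ differs from $N$ by a path, and from $N\triangle Z$ by the path $R+f$. □

An ordered pair $(u,v)$ of different nodes is *forced* if $M\setminus F$ contains a $u$–$v$ dipath for every cover $F$. Two nodes of one member $C$ never form a forced pair, as one sees by deleting a $C$-matching and an arc of the $u$–$v$ dipath of $C$. In particular, adjacent nodes do not.

Two nodes $u,v$ of a member $C$ divide it into a $u$–$v$ dipath $P$ and a $v$–$u$ dipath $P'$. *Splitting $C$ at $u,v$* replaces the vertex $C$ of $G$ by two vertices $P$ and $P'$, each incident with the rungs it contains.

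An unordered pair $\{u,v\}$ of different nonadjacent nodes is an *obstruction* if at least one of the following holds.

**(2.7)** $u$ and $v$ are the ends of a dipath contained in two members.

**(2.8)** $u$ and $v$ lie on a member whose splitting at $u,v$ disconnects $G$.

**(2.9)** $(u,v)$ or $(v,u)$ is forced.

**(2.10) Theorem.** *If a Möbius system in $D_n$ has exactly $\rho$ obstructions, then (1.3) defines a face of $P^n_{LO}$ of dimension*
$$\binom n2-1-\rho .$$

**Proof.** Let $W$ be the space of vectors $w$ with $w_{uv}=-w_{vu}$ for which $w^Tx$ is constant on the face. Differences of points of $P^n_{LO}$ are skew-symmetric, so the face has dimension $\binom n2-\dim W$. We show that $\dim W=\rho+1$.

For an arc set $B$, let $w^B$ be the incidence vector of $B$ minus that of its reversal. Then $w^B\in W$ whenever all tight orderings have the same number of backward arcs in $B$. In particular $0\ne w^M\in W$.

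*Step 1: every obstruction $\{u,v\}$ yields a vector $w^B\in W$, where $B$ consists of arcs of $M$ and one arc between $u$ and $v$.*

In case (2.9), take $B=\{(u,v)\}$.

In case (2.7), let $P$ be the common dipath, say from $u$ to $v$, and take $B=P+(v,u)$. A cover $F$ meets one of the two members, say $C$, only once. If $F$ misses $P$, then $u$ precedes $v$. Otherwise $F$ contains one arc of $P$ and none of $C\setminus P$, so $v$ precedes $u$. Either way $B$ has exactly one backward arc.

In case (2.8), every component of $G-C$ has even order and is joined to exactly one of $P,P'$. Let $B$ be the union of the dicycle $P+(v,u)$ and the members in the components joined to $P$. Define $B'$ likewise from $P'+(u,v)$. These sets partition $M\cup\{(u,v),(v,u)\}$. They are unions of $l$ and $l'$ dicycles, where $l,l'$ are odd and $l+l'=k+1$. A tight ordering has
$$\frac{k+1}2+1=\frac{l+1}2+\frac{l'+1}2$$
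backward arcs in $B\cup B'$. By (2.4), exactly $(l+1)/2$ of them lie in $B$.

Each of these $\rho$ vectors is nonzero on its own obstruction and on no other, while $w^M$ vanishes on all obstructions. Hence $\dim W\ge\rho+1$.

*Step 2: if $u,v$ are nonadjacent and do not form an obstruction, then for some cover $F$ no dipath of $M\setminus F$ joins them in either direction.*

Suppose first that $u,v$ lie on a member $C$. Splitting $C$ at $u,v$ gives a connected graph $G'$ of even order $k+1$. We use Gallai's lemma (see Lovász and Plummer (1986)): a connected graph in which every vertex is missed by some maximum matching is factor-critical, and so has odd order. If $G'$ had no perfect matching, the maximum matchings of $G$ would be maximum in $G'$. Each vertex of $G'$ is missed by one of them, a contradiction.

So $G'$ has a perfect matching $F$, and $F$ is a cover. Let $e$ be its only arc in $P$, and let $C^*$ be the other member containing $e$. Then $F-e$ is a $C^*$-matching. A $v$–$u$ dipath in $M\setminus F$ would form with $P$ a closed directed walk in $M\setminus(F-e)$. Every arc of such a walk lies on a dicycle within it, so (2.3) would give $P\subseteq C^*$. This is (2.7), which is excluded. The same argument with $P'$ excludes a $u$–$v$ dipath.

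Now suppose that no member contains both $u$ and $v$, and that every cover leaves a dipath between them. For a fixed $C$-matching $N$, all covers $N+f$ with $f\in C$ give the same direction. Otherwise $u$ and $v$ would lie in one strong component of $M\setminus N$, hence both on $C$. If $N'=N+e-f$ arises by a flip, then $N+e=N'+f$, so $N$ and $N'$ give the same direction. By (2.6) and (2.5)(a), all covers give the same direction. This is (2.9), which is excluded.

*Step 3: a vector $w\in W$ that vanishes on all obstructions is a multiple of $w^M$.*

We use the transpositions and rotations from the proof of Theorem (3.11) in GJR. If $u,v$ and $F$ are as in Step 2, then $M\setminus F$ has linear extensions $\langle\alpha,u,v,\beta\rangle$ and $\langle\alpha,v,u,\beta\rangle$. Both are tight, so $w_{uv}=0$. Thus $w$ vanishes on all nonadjacent pairs.

Let a member $C$ visit $v_1,\dots,v_m$ in this order, and let $N$ be a $C$-matching. Order the strong components of $(V,M\setminus N)$ topologically. By (2.3) and (2.5), this gives tight orderings
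$$\langle\alpha,v_1,v_2,\dots,v_m,\beta\rangle\quad\text{and}\quad\langle\alpha,v_2,\dots,v_m,v_1,\beta\rangle .$$
Hence $\sum_{j\ge2}w_{v_1v_j}=0$, which by (2.5)(c) reduces to $w_{v_1v_2}=w_{v_mv_1}$. Since $v_1$ was arbitrary, $w$ is constant on $C$. Since $G$ is connected, $w$ is constant on $M$.

This proves Step 3, and with it $\dim W\le\rho+1$. □

## 3. Facets of $P^n_{LO}$

**(3.1) Theorem.** *The inequality (1.3) of a Möbius system defines a facet of $P^n_{LO}$ if and only if there is no obstruction. If $G$ has no cut vertex, this holds if and only if no pair is forced and no two successive arcs of a member lie in exactly the same members.*

**Proof.** The first statement follows from (2.10).

A dipath as in (2.7) has at least two arcs. Conversely, if two members share a dipath of two arcs, its ends are nonadjacent, since otherwise (2.5)(c) would make both members the same 3-dicycle.

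If $G-C$ is connected, splitting $C$ disconnects $G$ exactly when $P$ or $P'$ has no rung. As $C$ has at least two rungs, this happens for some nonadjacent pair exactly when $C$ has two successive rim arcs. □

Different facet-defining arc sets $M$ give different facets. Indeed, the facet determines $w^M$ up to sign, and the direction of the inequality fixes the sign.

**(3.2) Corollary.** *A proper Möbius ladder defines a facet of $P^n_{LO}$ if and only if*

(a) *every $P_i$ is a single arc $e_i$,*

(b) *every $C_i$ is a 3-dicycle, or a 4-dicycle in which $e_{i-1}$ and $e_i$ have no common node, and*

(c) *no pair is forced.*

*These conditions can be tested in polynomial time.*

**Proof.** Conditions (a) and (b) restate the condition on successive arcs in (3.1). When they hold, there are $k$ covers consisting of rungs and one cover for each rim arc. So (c) requires at most $3k$ transitive closure computations. □

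**(3.3) Remark.** *A Möbius ladder in $D_n$ satisfying (1.4)–(1.6) is proper and has $k\le n$. Hence there are $2^{O(n\log n)}$ such ladders.*

**Proof.** The first assertion of (2.5)(c) holds for every Möbius ladder, because the sets $N+f$ supplied by (1.1) are smallest feedback arc sets by (1.2). With (1.4) and (1.5), it shows that $C_i$ and $C_{i+1}$ share only the ends of their common arc $e_i$. Thus each $C_i$ has a node outside $C_{i-1}$. By (1.6) these nodes are different, so $k\le n$.

Suppose $f=(u,v)$ lies in two nonconsecutive dicycles. The dicycles containing $f$ are indexed by $I_u\cap I_v$. This set consists of two runs of one or two indices each. Of the two gaps between the runs, one lies in $I_u$ and the other in $I_v$.

If $i+1,\dots,j-1$ is the gap in $I_u$, then the arcs $f,e_i,\dots,e_{j-1},f$ alternately leave and enter $u$. So this gap has even length, and likewise the other. Since $k$ is odd, the runs are $\{j\}$ and $\{l,l+1\}$ for some $j$ and some $l\in\{j+1,j+3,\dots,j+k-2\}$. Then $e_l=f\in C_j$, contrary to (1.1). □

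The *standard ladder* $L_k$ has $2k$ nodes $a_i,b_i$ and rungs $e_i=(a_i,b_i)$, and its dicycle $C_i$ visits $a_{i-1},b_{i-1},a_i,b_i$. The only arc leaving $a_i$, and the only arc entering $b_i$, is $e_i$. Consequently every dipath or dicycle of $L_k$ lies in some $C_i$ or in one of the two Hamiltonian dicycles that take the rungs in increasing or decreasing order.

The following example shows that (c) does not follow from (a) and (b). It is an explicit instance of the failure reported by Nalivaiko (1997).

**(3.4) Example.** In $L_{13}$, identify $a_0$ with $b_6$ and $a_2$ with $b_8$.

To check (1.1), note that the deletion leaves exactly one pair of consecutive rungs. So no remaining dipath of $L_{13}$ runs between $\{a_0,a_2\}$ and $\{b_6,b_8\}$. A new dicycle would therefore consist of two arc-disjoint dipaths of $L_{13}$, each joining $a_0,a_2$ or $b_6,b_8$. Each of them would use two consecutive rungs, which is impossible.

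We obtain a simple proper ladder satisfying (a) and (b). It has two arc-disjoint $b_1$–$a_7$ dipaths of rim arcs, one through each identified node. A cover contains at most one rim arc, so $(b_1,a_7)$ is forced and the ladder does not define a facet.

To exclude forced pairs we shall use a local test. Degrees count entering and leaving arcs of $M$ together.

**(3.5) Lemma.** *In a Möbius system, let $C$ be a member of length four with exactly two rungs $(a,b)$ and $(a',b')$, which have no common node. Let $v\in\{a,b\}$. If $v,a',b'$ have degree three, then $v$ belongs to no forced pair.*

**Proof.** By reversing all arcs if necessary, we may assume $v=b$. Let $C^*$ be the other member containing $(a,b)$, and let $f$ be its arc leaving $b$. The arcs at $b$ are $(a,b)$, $(b,a')$ and $f$. Similarly, the only arc leaving $a'$ is $(a',b')$.

Any $C^*$-matching $N$ contains $(a',b')$. After deleting $N+(a,b)$, no arc enters $b$. After deleting $N+f$, the only other node reachable from $b$ is the adjacent node $a'$. □

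The next example follows Fiorini's idea of building facets from factor-critical graphs. It shows that, up to subdivision, every such graph occurs in a Möbius system.

**(3.6) Example.** Replace every edge of a factor-critical graph with at least three vertices by a path of length three. The resulting graph $G$ is again factor-critical. Take node-disjoint arcs $(a_e,b_e)$, one for each edge $e$ of $G$. At every vertex choose any cyclic order of the incident edges, and join the corresponding arcs in that order, by further arcs, to form a member.

A dicycle that is not a member changes from the rim arcs of one member to those of another at two or more rungs. Any two edges of $G$ have at least two subdivision vertices among their ends. So the dicycle uses a rim arc, and hence both rungs, at each of two subdivision vertices. It therefore meets every maximum matching, and (2.3) holds.

Case (2.7) does not occur, and (3.5) excludes (2.9). Thus the system defines a facet exactly when, for every vertex $c$ and every division of its cyclic order into two nonempty intervals, some component of $G-c$ receives edges from both intervals.

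We now construct facet-defining ladders that are far from satisfying (1.6).

**(3.7) Proposition.** *Let $X,Y$ be disjoint node sets and $B$ a set of arcs from $X$ to $Y$. Suppose that, ignoring directions, $B$ is partitioned into $m\ge1$ paths of positive length, each induced in $B$ and having both ends in $X$. Then there is a facet-defining proper Möbius ladder with $|B|+4m+1$ dicycles and at most $|X|+|Y|+7m+2$ nodes whose arcs within $X\cup Y$ are exactly $B$.*

**Proof.** For each path $u_0,v_1,u_1,\dots,v_r,u_r$, take a new node $h$, its *hub*. The *fan* of $h$ is the sequence of arcs
$$(h,u_0),\ (v_1,h),\ (h,u_1),\ \dots,\ (v_r,h),\ (h,u_r).$$
Arrange the fans cyclically. After each fan insert a *link*, which is a sequence of three disjoint arcs on new nodes. In one link use four arcs instead.

This gives a cyclic sequence of $k=|B|+4m+1$ arcs $e_i=(a_i,b_i)$, and $k$ is odd. If $e_{i-1}$ and $e_i$ belong to one fan, complete them to a 3-dicycle $C_i$ by the corresponding arc of $B$. Otherwise complete them to a 4-dicycle $C_i$ by $(b_{i-1},a_i)$ and $(b_i,a_{i-1})$. The only shared arcs are the $e_i$.

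Let $N$ be a $C$-matching. It contains exactly one rung of every member other than $C$. For a hub $h$ not on $C$ there are therefore two possibilities in $M\setminus N$:

(i) no arc leaves $h$;

(ii) $h$ is entered only from the heads of the two link arcs next to its fan, and no arc enters these heads.

In either case $h$ lies on no dicycle, and it is not an interior node of any dipath starting in $X\cup Y$.

Since $N$ contains one of any three consecutive rungs, no dipath of $M\setminus N$ crosses a link. A dipath or dicycle that enters a link and leaves it again must thus go from an end $u_0$ or $u_r$ of a path, along one link arc, to the hub of that path.

We verify (2.3). Let $Z$ be a dicycle of $M\setminus N$. If $Z$ lies within a link, it is a member. Otherwise it contains a hub $h$, because $B$ is acyclic and links are left only through hubs. It contains only one, because $C$ contains at most one. So $Z$ is either a 4-dicycle at an end of the fan of $h$, or a 3-dicycle $h,u,v$ with $(u,v)\in B$. In the latter case $u$ and $v$ lie on the path of $h$, which is induced, so $(u,v)$ belongs to that path. In every case $Z$ is a member avoiding $N$, and $Z=C$.

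Thus $M$ is a proper ladder satisfying (3.2)(a) and (b). Suppose that $(s,t)$ is forced. By (3.5), neither node belongs to a link.

For any hub, both (i) and (ii) can be realized with $C$ inside a link: take for $C$ either of the last two members inside the preceding link. By (i), $s$ is not a hub, so $s\in X\cup Y$. By (ii), $t$ is not a hub either. Finally, when $C$ lies inside a link, an $s$–$t$ dipath of $M\setminus N$ contains no hub and hence no link node. It is then a single arc of $B$. But adjacent nodes are not forced, so (3.2)(c) holds. □

The lower bound in the next theorem adapts the constructions of Behrend (1946) and Ruzsa and Szemerédi (1978); see also Alon, Moitra and Sudakov (2013). The upper bound adapts the regularity argument of Ruzsa and Szemerédi.

**(3.8) Theorem.**

(a) *There is a constant $c$ such that, for all large $n$ and $K=n^2e^{-c\sqrt{\log n}}$, at least $2^K$ different facets of $P^n_{LO}$ are defined by proper Möbius ladders with at least $K$ dicycles.*

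(b) *The largest number of dicycles in a facet-defining proper Möbius ladder in $D_n$ is $o(n^2)$.*

**Proof.** (a) Let $d\ge2$ and $q\ge1$, and let $\Gamma$ be the grid graph on $\{0,\dots,2q\}^d$. Call a point even or odd according to its coordinate sum. Put
$$\hat z=(z,\|z\|^2),\qquad \Lambda=\mathbb Z_{4q+1}^{\,d}\times\mathbb Z_{8dq^2+1}.$$
Let $X$ and $Y$ be disjoint copies of $\Lambda$. For each $g\in\Lambda$, embed $\Gamma$ by sending an even point $z$ to $g-\hat z\in X$ and an odd point $z'$ to $g+\hat z'\in Y$. Direct all edges from $X$ to $Y$.

Suppose the images of $z,z'$ in copy $g$ are the ends of the image of an edge $yy'$ in copy $g'$, where $z,y$ are even and $z',y'$ are odd. Subtraction gives $\hat z+\hat z'=\hat y+\hat y'$ in $\Lambda$. By the choice of the moduli, this also holds in $\mathbb Z^{d+1}$. Therefore
$$\|z-z'\|^2=2\|z\|^2+2\|z'\|^2-\|z+z'\|^2=\|y-y'\|^2=1.$$
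A grid edge is determined by its midpoint, so $z=y$, $z'=y'$ and $g=g'$. Thus the copies are arc-disjoint, and each is induced in their union.

Put $\ell=(q+1)^{d-1}$. Since grids have Hamiltonian paths, the grid on $\{0,\dots,q\}^d$ contains a $2\times\ell$ grid. Choosing one edge between each two successive columns, and joining the chosen edges, gives $2^{\ell-1}$ different paths with at least $\ell-1$ edges each. Double all coordinates of such a path and insert the midpoints of its edges. The result has even ends. It is an induced path of $\Gamma$, because the only neighbours of an inserted midpoint among its points are the two ends of that edge.

Choose one of these paths in each copy of $\Gamma$ and apply (3.7). We obtain $2^{(\ell-1)|\Lambda|}$ different facet-defining ladders on at most $9|\Lambda|+2$ nodes, each with more than $(\ell-1)|\Lambda|$ dicycles.

Now take $d=\lceil\sqrt{\log n}\,\rceil$ and the largest $q$ with $9|\Lambda|+2\le n$. Then $q\le e^{\sqrt{\log n}}$. Raising $q$ by one multiplies $|\Lambda|$ by at most $2^{d+2}$, so $|\Lambda|\ge ne^{-O(d)}$. Also
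$$|\Lambda|/\ell\le4^d(q+1)(8dq^2+1)=e^{O(d)}.$$
Hence $(\ell-1)|\Lambda|\ge n^2e^{-O(d)}$, as required.

(b) Fix $\varepsilon>0$ and let $n$ be large. Apply the directed regularity lemma (Alon and Shapira (2004)) to the rim arcs. It partitions $V$ into $t$ classes whose sizes differ by at most one, where $1/\varepsilon\le t\le T(\varepsilon)$, such that all but $\varepsilon t^2$ ordered pairs of different classes are regular. Here $(U,U')$ is regular if the arc density from $U$ to $U'$ changes by at most $\varepsilon$ on passing to subsets of relative size at least $\varepsilon$.

Call a regular pair of density greater than $\varepsilon$ *good*, and put $\sigma=\varepsilon\lceil n/t\rceil$. In a good pair, some rim arc leads from any set of at least $\sigma$ nodes of the first class to any such set in the second. Only $O(\varepsilon n^2)$ rim arcs lie outside good pairs.

For each even $j$ with $2\le j<k$, choose a rim arc $r_j$ of $C_j$. By (3.2), it leads from the head of one of $e_{j-1},e_j$ to the tail of the other. Call these two ends *outer* and the other two ends *inner*. The inner ends coincide or are joined by a rim arc of $C_j$. Restrict attention to a set $J$ of at least $(k-1)/4$ even indices for which $r_j$ always leads from $e_{j-1}$ to $e_j$, or always from $e_j$ to $e_{j-1}$.

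Call $j\in J$ *bad* in any of the following cases:

- $r_j$ is not in a good pair;
- fewer than $\sigma$ indices $i<j$ in $J$ are such that $e_{i-1}$ and $e_{j-1}$ have the same inner end and have outer ends in the same class;
- fewer than $\sigma$ indices $l>j$ in $J$ have the corresponding property for $e_l$ and $e_j$.

At most $O(\varepsilon n^2)+2nt\lceil\sigma\rceil=O(\varepsilon n^2)$ indices are bad.

Suppose $j$ is not bad. The rungs $e_{i-1}$ above have different outer ends, and so do the rungs $e_l$. Hence for some $i<j<l$ a rim arc, directed like $r_j$, joins the outer ends of $e_{i-1}$ and $e_l$. These two rungs and at most two rim arcs form a closed directed walk. The walk avoids the $C_l$-matching
$$\{e_2,e_4,\dots,e_{l-2}\}\cup\{e_{l+1},e_{l+3},\dots,e_k\}.$$
As $e_{i-1}\notin C_l$, this contradicts (2.3). So all indices in $J$ are bad, and $k=O(\varepsilon n^2)$ with an absolute implied constant. □

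Finally we show that, unless P = NP, the polynomial test of (3.2) cannot be extended to all Möbius ladders.

**(3.9) Theorem.** *Given dicycles known to form a Möbius ladder on $n$ nodes, it is NP-complete to decide whether (1.3) defines a facet of $P^n_{LO}$. This remains true for simple ladders that are Möbius systems, consist of 4-dicycles and satisfy (1.5).*

**Proof.** A list of $\binom n2$ affinely independent tight orderings is a certificate. For hardness we reduce from 3-SAT (see Garey and Johnson (1979)). Given a formula $\Phi$, we work with two copies of it on disjoint sets of variables.

*Construction.* In $L_k$ write $r_i=(b_{i-1},a_i)$. Take $k$ odd and linear in the size of $\Phi$. Choose indices in $\{10,\dots,k-10\}$, called *sites*, at mutual distance at least 10, and mark one arc at each site as follows.

- For each variable $y$, choose an even site $p_y$ and an odd site $q_y>p_y$, so that the intervals $[p_y,q_y]$ are disjoint. Mark $r_{p_y}$ and $r_{q_y}$.
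- For each occurrence of $y$, choose a site $i$ between $p_y$ and $q_y$, even if the occurrence is positive and odd otherwise. Mark $e_i$.
- For each clause, choose two sites $i$ outside all the intervals and mark their arcs $r_i$.

Identify $r_{p_y}$ with $r_{q_y}$, tail with tail and head with head, to form a new rung $g_y$. For each clause, identify ends of its two marked rim arcs and the three rungs of its literals so that they form a dipath of length five, with the rim arcs first and last. Identify the initial nodes of all these *clause paths* to a node $s$, and their final nodes to a node $t$.

Let $M$ be the resulting digraph and $H$ the subdigraph formed by the marked arcs. No arcs are merged except those forming the $g_y$. Thus (2.1) holds, and $G$ is an odd cycle with chords $g_y$. It is factor-critical and has no cut vertex.

*Verification of (2.3).* Let $N$ be a $C$-matching. Consider in $M\setminus N$ either a dicycle with at most one node in $H$, or a dipath whose ends are its only nodes in $H$. It lifts to a dipath or dicycle of $L_k$. If the lift lies in no $C_i$, it follows one of the two Hamiltonian dicycles across a whole gap between sites. It then contains $e_{i-1},e_i,e_{i+1}$ for some $i$ such that neither $i$ nor $i+1$ is a site. So $N$ misses both $C_i$ and $C_{i+1}$, which is impossible.

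Hence such a dicycle is a member. Such a dipath is either an arc $f$ of $H$, or a *return* $C_i-f$ with $f\in C_i\cap H$.

A dicycle of $M\setminus N$ with exactly two nodes in $H$ consists of an arc and one of its returns, so it is a member. A dicycle with more nodes in $H$ follows a cycle of the undirected graph underlying $H$, and so traverses some clause path backwards. It then contains the returns of two rim arcs, and $N$ misses two members, which is again impossible. This proves (2.3).

Thus $M$ is both a Möbius system and a Möbius ladder of the stated kind. By (3.1), it defines a facet exactly when no pair is forced.

*Only $(s,t)$ can be forced.* A node outside $H$ has degree three and is an end of some $e_i$, and one of $e_{i-1},e_{i+1}$ has no end in $H$. By (3.5), it belongs to no forced pair.

Let $F$ be a cover. By the preceding analysis, a dipath of $M\setminus F$ between nodes of $H$ follows an undirected path in $H$. It can traverse an arc $f$ forwards only if $f\notin F$. It can traverse $f$ backwards only if $f\in F$, since $F$ meets every member.

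If $F$ consists of rungs, such a path can neither enter $s$ nor leave $t$. So a forced pair other than $(s,t)$ lies on one clause path, and for every such $F$ the dipath follows the part of that clause path between the two nodes. The nodes are nonadjacent, so this part contains a rung $e_i$. Among the covers consisting of rungs, one contains $e_i$ and another does not. One of the two blocks the dipath, a contradiction.

The same description shows that $(s,t)$ is not forced exactly when some cover meets every clause path.

*Such a cover exists exactly when $\Phi$ is satisfiable.* Given a satisfying assignment of both copies, start with the cover $\{e_1\}\cup\{e_2,e_4,\dots,e_{k-1}\}$. For every false variable $y$, replace
$$e_{p_y},e_{p_y+2},\dots,e_{q_y-1}\qquad\text{by}\qquad g_y,e_{p_y+1},e_{p_y+3},\dots,e_{q_y-2}.$$
The result is a cover containing the marked rung of every true literal, so it meets every clause path.

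Conversely, let a cover $F$ meet every clause path. For one of the two copies of $\Phi$, the index of the exceptional member is neither in an interval of a variable of that copy nor a site of one of its clauses. For each variable $y$ of this copy, the rungs $e_{p_y},\dots,e_{q_y-1}$ lie alternately inside and outside $F$. Make $y$ true if the even ones lie in $F$. The cover contains no rim arc of a clause path of this copy. So it meets each of these paths in the rung of a true literal, and $\Phi$ is satisfied. □

## 4. Final remarks

Theorem (2.10) also describes the face when it is not a facet. The equations $x_{uv}+x_{vu}=1$, equality in (1.3), and one equation from Step 1 for each obstruction form a minimal equation system for it. The proof gives a second form of the criterion as well: a Möbius system defines a facet exactly when every two nonadjacent nodes are left incomparable by the deletion of some smallest feedback arc set.

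Two questions remain. First, the criterion does not cover Möbius ladders that fail to be Möbius systems, either because an arc lies in three dicycles or because a matching that uses arcs shared by nonconsecutive dicycles violates (2.3). Second, the maximum number of dicycles in a facet-defining proper ladder is determined here only between $n^2e^{-O(\sqrt{\log n})}$ and $o(n^2)$.

## References

O. Aichholzer, S. Brenner, J. Dorfer, H.P. Hoang, D. Perz, C. Rieck and F. Verciani, "Flipping odd matchings in geometric and combinatorial settings", arXiv:2508.18457 (2025).

N. Alon, A. Moitra and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications", *Journal of the European Mathematical Society* 15 (2013) 1575–1596.

N. Alon and A. Shapira, "Testing subgraphs in directed graphs", *Journal of Computer and System Sciences* 69 (2004) 354–382.

F.A. Behrend, "On sets of integers which contain no three terms in arithmetical progression", *Proceedings of the National Academy of Sciences* 32 (1946) 331–332.

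S. Fiorini, "$\{0,\frac12\}$-cuts and the linear ordering problem: Surfaces that define facets", *SIAM Journal on Discrete Mathematics* 20 (2006) 893–912.

M.R. Garey and D.S. Johnson, *Computers and intractability* (Freeman, San Francisco, 1979).

E. Girlich, M. Kovalev and V. Nalivaiko, "A note on an extension of facet-defining digraphs", Preprint 98-23, Otto-von-Guericke-Universität Magdeburg (1998).

M. Grötschel, M. Jünger and G. Reinelt, "On the acyclic subgraph polytope", *Mathematical Programming* 33 (1985a) 28–42.

M. Grötschel, M. Jünger and G. Reinelt, "Facets of the linear ordering polytope", *Mathematical Programming* 33 (1985b) 43–60.

L. Lovász and M.D. Plummer, *Matching theory* (North-Holland, Amsterdam, 1986).

V. Nalivaiko, "The linear ordering polytope", Preprint 97-39, Otto-von-Guericke-Universität Magdeburg (1997).

I.Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles", in: *Combinatorics (Keszthely, 1976)*, Vol. II (North-Holland, Amsterdam, 1978) 939–945.
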